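\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand\e{\epsilon}
\newcommand\lam{\lambda}
\newcommand\mR{\mathbb{R}}
\newcommand\mN{\mathcal{N}}
\newcommand\mF{\mathcal{F}}
\newcommand\mM{\mathcal{M}}
\newcommand\mC{\mathcal{C}}
\def\t{{\mathrm{\scriptscriptstyle T}}}

\title{Filtered Sparse Laplacian Shrinkage:\\ Near-Minimax Regression on Every Predictor Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with $n$ observations, $p$ predictors, $q$ nonzero coefficients and a graph on the predictors. Yang, Xia and Yang proved that Sparse Laplacian Shrinkage with the Graphical Lasso Estimator has squared error of order $\sigma^2q\log p/n$, a bound in which the graph brings no gain. We modify their estimator by projecting the design on the low frequencies of the graph. The factor $q\log p$ is then replaced by an explicit effective dimension, which is at most $q\log(ep/q)$ and can be as small as $\log p$. For well-conditioned Gaussian designs and for every signed weighted graph, the resulting rate is minimax over sparse, graph-smooth coefficients up to a factor $O(\log(eq))$. Under a doubling condition, which covers chains and lattices, it is minimax up to a constant. The procedure runs in polynomial time, adapts to sparsity and smoothness, and can be consistent when $q\gg n$. Without the projection, Laplacian shrinkage can lose a factor $q^{2/3}$ however its tuning parameters are fixed.
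\end{abstract}

\section{Introduction}
Penalized least squares is the standard tool for regression with more predictors than observations. Under a restricted eigenvalue condition, the Lasso of \citet{tibshirani} estimates a $q$-sparse vector with squared error of order $\sigma^2q\log p/n$ \citep{bickel}. \citet{bellec} lowered this to the minimax rate $\sigma^2q\log(ep/q)/n$, and the sharp constant is known for isotropic Gaussian designs \citep{su,guo}. A better rate must therefore come from further structure.

A graph on the predictors is a common source of such structure. \citet{li2008} added a Laplacian quadratic form to the $l_1$ penalty, and related estimators were studied by \citet{hebiri} and \citet{huang}. \citet{yang} built the Laplacian from the Graphical Lasso (Glasso) and called the method SLS-GLE. Their Theorem~1 assumes a restricted eigenvalue condition on the design and an incoherence condition on the graph. It states that
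\begin{equation}\label{eq old}
\|\hat\beta-\beta\|_2\leqslant \frac{8\sigma}{K_3}\sqrt{\frac{q\log p}{n}}
\end{equation}
with probability at least $1-1/p$, where $K_3$ is proportional to the restricted eigenvalue.

The bound \eqref{eq old} is the Lasso rate, even when $\beta$ varies very slowly along the graph. The reason is that a quadratic penalty has zero gradient at the origin. The $l_1$ penalty must then suppress the noise of single predictors on its own, and in doing so it erases signals that are weak at each vertex but strong in aggregate. Total variation penalties can avoid this for piecewise constant signals \citep{li2020}. To our knowledge, however, the best accuracy for sparse coefficients with small Laplacian energy has not been determined on a general graph.

We determine it up to a logarithm of the sparsity, and attain it by a method that we call Filtered Sparse Laplacian Shrinkage (FSLS). Our contributions are the following.
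\begin{itemize}
\item[(1)] We replace $q\log p$ in \eqref{eq old} by an effective dimension computed from the graph spectrum (Theorem~\ref{thm 1}). No incoherence condition is needed, and the estimated graph need not be correct.
\item[(2)] For Gaussian designs, FSLS attains the best balance between effective dimension and Laplacian energy, without knowing the sparsity or the energy. The sample size has to exceed only a multiple of the effective dimension (Theorem~\ref{thm 2}).
\item[(3)] We prove a lower bound for each individual graph. It matches the upper bound within $O(\log(eq))$, and within a constant on doubling graphs (Theorem~\ref{thm 3}). Both conclusions persist when the graph is estimated accurately (Corollary~\ref{cor 1}).
\item[(4)] We show that retuning the unfiltered criterion cannot give these rates (Proposition~\ref{prop 1}).
\end{itemize}

Section 2 defines the method and Section 3 compares it with earlier ones. Section 4 states the theorems. Section 5 treats computation and examples, and Section 6 concludes. The proofs are in the Appendix.

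\section{Method}
Let
\[ y=X\beta+\e,\qquad X\in\mR^{n\times p},\qquad \|\beta\|_0\leqslant q, \]
where $\e\sim\mN(0,\sigma^2I)$ is independent of $X$ and $\sigma>0$ is known. Throughout, $p\geqslant16$ and $1\leqslant q\leqslant p$. When the rows of $X$ are drawn from $\mN_p(0,\Sigma)$, we write $\Theta=(\theta_{jj'})=\Sigma^{-1}$.

A \emph{Laplacian} is a symmetric matrix $\Gamma$ with
\[ b^\t\Gamma b=\sum_{j<j'}|a_{jj'}|\,\big(b_j-\mathrm{sign}(a_{jj'})\,b_{j'}\big)^2 \]
for some real weights $a_{jj'}$. For $t\geqslant0$, let $\Pi_t$ be the orthogonal projector on the span of the eigenvectors of $\Gamma$ whose eigenvalue $\gamma$ satisfies $t\gamma<1$. Then $\Pi_0=I$ and
\begin{equation}\label{eq high}
I-\Pi_t\preceq t\Gamma .
\end{equation}
Let $\mathcal T$ consist of $0$ and the reciprocals of the positive eigenvalues of $\Gamma$. The map $t\mapsto\Pi_t$ is right-continuous and changes only at points of $\mathcal T$.

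The full procedure uses three independent batches of $n$ rows: one for the graph, which needs no responses, then $(X,y)$ for fitting and $(X',y')$ for tuning.

\begin{center}\textbf{Filtered Sparse Laplacian Shrinkage (FSLS)}\end{center}
Step 1 (Graph). Compute the Glasso estimate $\hat\Theta$, or any other graph estimate. Let $\Gamma$ be the Laplacian with weights $\hat\theta_{jj'}$.

\medskip\noindent
Step 2 (Filtered fit). For $\lam_1>0$, $\lam_2\geqslant0$ and $\Pi=\Pi_{\lam_2}$, let
\begin{equation}\label{eq fit}
\hat\beta(\lam_1,\lam_2)\in\arg\min_b\Big\{\frac1{2n}\|y-X\Pi b\|_2^2+\lam_1\|b\|_1+\frac{\lam_2}2b^\t\Gamma b\Big\}.
\end{equation}
Step 3 (Tuning). Among the fits with $\lam_2\in\mathcal T$ and $\lam_1=2^{-i}\sigma$, $i=0,\ldots,\lfloor\log_2p\rfloor$, let $\hat\beta$ minimize $\|y'-X'b\|_2$.

\medskip
With $\Pi=I$, \eqref{eq fit} is the SLS-GLE criterion, with both tuning parameters divided by $n$. The weights in Step 1 follow \citet{yang}. All our theorems hold equally for the weights $-\hat\theta_{jj'}$, which have the signs of the partial correlations.

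The filter and the penalty have complementary roles. Filtering shortens the columns of the design, so a smaller $\lam_1$ suffices to control the noise. It also makes the columns collinear. By \eqref{eq high}, the Laplacian penalty restores curvature in exactly the directions that the filter removes.

\section{Comparisons with other Methods}
\subsection{Comparison with SLS-GLE and the Lasso}
We use the first simulation design of \citet{yang}, with longer blocks and correlation $1/2$. Let $q\geqslant2$ divide $p$, and let the rows of $X$ be drawn from $\mN_p(0,\Sigma)$, where $\Sigma$ is block diagonal with $q\times q$ blocks $(2^{-|j-j'|})$. Both methods are given the true Laplacian, with weights $\theta_{jj'}$. Take
\begin{equation}\label{eq signal}
\beta_j=\frac{\sigma}{48}\sqrt{\frac{\log p}n}\,(-1)^j\cos\frac{\pi(j-1/2)}q\quad(j\leqslant q),\qquad\beta_j=0\quad(j>q).
\end{equation}

\begin{prop}\label{prop 1}
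Let $n\to\infty$ with $q\log p=o(n)$ and $\log n=o(\log p)$. Fix any nonrandom set of at most $p^{1/200}$ pairs $(\lam_1,\lam_2)\in(0,\infty)\times[0,\infty)$, which may depend on $\beta$. With probability tending to one, every solution $\tilde\beta$ of \eqref{eq fit} with $\Pi=I$ and a pair from this set satisfies
\[ \|\tilde\beta-\beta\|_2^2\geqslant(1-o(1))\|\beta\|_2^2\asymp\frac{\sigma^2q\log p}n, \]
whereas FSLS satisfies $\|\hat\beta-\beta\|_2^2\leqslant K\sigma^2q^{1/3}\log p/n$ for an absolute constant $K$.
\end{prop}

The growth conditions hold in the regime $\log p\asymp n^{c_3}$, $q\asymp n^{c_1}$, $c_1+c_3<1$ of \citet{yang}, with $c_3>0$. Thus the order of \eqref{eq old} cannot be improved for the unfiltered criterion, even on this very smooth signal.

\subsection{Comparison with other Uses of the Graph}
\begin{itemize}
\item The closest guarantees are those of \citet{li2020}, who combine $l_1$, Laplacian and total variation penalties. The last of these permits a smaller $\lam_1$. Their bounds depend on the number or total size of the jumps of $\beta$ and are evaluated for block, chain and lattice graphs. They also cover highly correlated designs, which our Theorem~\ref{thm 2} does not. \citet{tran} combine total variation and Laplacian penalties without a sparsity penalty. Our bound depends on $\beta^\t\Gamma\beta$ and comes with a lower bound on every graph.
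\item If the support has $g$ connected components in a graph of bounded degree, structured sparsity gives the rate $\sigma^2(q+g\log p)/n$ \citep{huangzhang}. This is never below $\sigma^2q/n$, whereas our rate can be far smaller.
\item Minimax rates under a bound on the Laplacian energy alone are known for grids and for graphs with regular spectra \citep{sadhanala,kirichenko}. Without sparsity they depend polynomially on $p$.
\item Smoothing the predictors is not a new idea. \citet{rapaport} filter them with the graph spectrum before classification, and \citet{buhlmann} average clusters before applying the Lasso. \citet{ghosh} use heat flow to define a group-type penalty. What we add is the combination \eqref{eq fit} and its optimality.
\end{itemize}

\section{Theoretical Results}
For a positive semidefinite $p\times p$ matrix $V$, define the effective dimension
\[ D_q(V)=\max\Big\{\log p,\ \max_{J:\,|J|\geqslant q}\ \frac q{|J|}\log\Big(\frac{e|J|}q\Big)\sum_{j\in J}V_{jj}\Big\}. \]
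If the diagonal of $V$ equals a constant $v$, this is $\max\{\log p,\ vq\log(ep/q)\}$. For a Laplacian $\Gamma$, put $d(t)=D_q(\Pi_t)$. This function is nonincreasing and $d(0)=q\log(ep/q)$. The parameter class and the rate are
\begin{align}
\mF_\Gamma(q,R)&=\{b:\|b\|_0\leqslant q,\ b^\t\Gamma b\leqslant R^2\},\notag\\
\psi_\Gamma(q,R)&=\min_{t\geqslant0}\Big\{\frac{\sigma^2d(t)}n+tR^2\Big\}.\label{eq psi}
\end{align}
The minimum is attained in $\mathcal T$. We also write $C=X^\t X/n$ and $\mC=\{h:\|h\|_1\leqslant10\sqrt q\|h\|_2\}$.

\begin{assumption}\label{as 1}
For some $\kappa\in(0,1]$ and all $h\in\mC$,
\[ Q(h):=h^\t(\Pi C\Pi+\lam_2\Gamma)h\geqslant\kappa\|h\|_2^2. \]
\end{assumption}

\begin{assumption}\label{as 2}
The rows of predictors are independent draws from $\mN_p(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.
\end{assumption}

\begin{assumption}[Doubling]\label{as 3}
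For some $A\geqslant1$, $d(t/2)\leqslant A\,d(t)$ for all $t>0$.
\end{assumption}

Assumption~\ref{as 1} is a restricted eigenvalue condition on the augmented design, in the spirit of \citet{hebiri}. Its cone has the form used by \citet{bellec} and is wider than that of \citet{yang}. It is a hypothesis of Theorem~\ref{thm 1} only, and for Theorem~\ref{thm 2} we derive it from Assumption~\ref{as 2}. Assumption~\ref{as 3} serves only to remove a logarithm.

\begin{thm}\label{thm 1}
Fix $X$. Let $\Gamma$ be any Laplacian, possibly computed from $X$, and let $\Pi$ in \eqref{eq fit} be any orthogonal projector commuting with $\Gamma$. Put $\beta_\perp=(I-\Pi)\beta$ and
\[ B^2=\lam_2^2\|\Gamma\Pi\beta\|_2^2+\beta_\perp^\t(C+\lam_2\Gamma)\beta_\perp . \]
Suppose that Assumption~\ref{as 1} holds and that
\[ \lam_1\sqrt q\geqslant\max\Big\{4\sigma\sqrt{D_q(\Pi C\Pi)/n},\ B\Big\}. \]
Then, with probability at least $1-1/p$,
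\[ \|\hat\beta(\lam_1,\lam_2)-\beta\|_2\leqslant10\lam_1\sqrt q/\kappa . \]
\end{thm}

For $\Pi=I$ and normalized columns, one may take $\lam_1=4\sigma\sqrt{\log(ep/q)/n}$ whenever $\lam_2\|\Gamma\beta\|_2\leqslant\lam_1\sqrt q$. This is the tuning condition of \citet{yang} up to the factor $\|\Gamma\|_{\rm op}$. It gives SLS-GLE a bound of the form \eqref{eq old}, with $\log(ep/q)$ and without incoherence. The next theorem gives the gain from filtering.

\begin{thm}\label{thm 2}
Suppose that Assumption~\ref{as 2} holds and $n\leqslant p$. Condition on the Laplacian $\Gamma$ of Step 1, which may be arbitrary. There are $c,K>0$, depending only on $M$, such that if $\beta\in\mF_\Gamma(q,R)$ and $\psi_\Gamma(q,R)\leqslant c\sigma^2$, then with probability at least $1-1/p$ the FSLS estimator satisfies
\[ \|\hat\beta-\beta\|_2^2\leqslant K\psi_\Gamma(q,R). \]
\end{thm}

The theorem imposes no smoothness, since one may take $R^2=\beta^\t\Gamma\beta$. The choice $t=0$ in \eqref{eq psi} gives $\psi_\Gamma\leqslant\sigma^2q\log(ep/q)/n$ for every $\Gamma$ and $R$. So the theorem applies whenever $q\log(ep/q)\leqslant cn$, and a misleading graph costs at most a constant factor.

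Let $\mM_\Gamma(q,R)$ be the infimum of all $\rho$ for which some estimator $\check\beta$ satisfies
\[ \sup_{\beta\in\mF_\Gamma(q,R)}P\big(\|\check\beta-\beta\|_2^2>\rho\big)\leqslant1/p . \]
The estimator may be randomized, may use all $2n$ responses, and may know $\Sigma$, $\Gamma$, $\sigma$, $q$ and $R$.

\begin{thm}\label{thm 3}
Suppose that Assumption~\ref{as 2} holds. Let $\Gamma$ be any Laplacian and $R>0$, and suppose that $\mF_\Gamma(q,R)$ contains a vector of squared norm at least $\sigma^2\log p/(4n)$. Then
\[ \mM_\Gamma(q,R)\geqslant\frac{c\,\psi_\Gamma(q,R)}{\log(eq)}, \]
where $c>0$ depends only on $M$. Under Assumption~\ref{as 3}, $\mM_\Gamma(q,R)\geqslant c\,\psi_\Gamma(q,R)$, where $c>0$ depends only on $M$ and $A$.
\end{thm}

If the class contains no such vector, the problem is trivial: the two-point argument in the proof shows that the zero estimator is minimax up to a constant. In the regime $\log p\asymp n^{c_3}$, $q\leqslant n$, the factor $\log(eq)$ is $O(\log\log p)$.

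\begin{cor}\label{cor 1}
Suppose that Assumption~\ref{as 2} holds and $n\leqslant p$. Let $\Gamma^*$ be a Laplacian and $R>0$, and suppose that $\mF_{\Gamma^*}(q,R)$ contains a vector of squared norm at least $\sigma^2\log p/n$. Put $\ell=\log(eq)$, or $\ell=1$ if $\Gamma^*$ satisfies Assumption~\ref{as 3}. Condition on an output of Step 1 with
\begin{equation}\label{eq equiv}
\Gamma^*/2\preceq\Gamma\preceq2\Gamma^* .
\end{equation}
If $\ell\,\mM_{\Gamma^*}(q,R)\leqslant c\sigma^2$, then for each $\beta\in\mF_{\Gamma^*}(q,R)$, with probability at least $1-1/p$,
\[ \|\hat\beta-\beta\|_2^2\leqslant K\ell\,\mM_{\Gamma^*}(q,R). \]
Here $c,K>0$ depend only on $M$, and also on $A$ in the doubling case.
\end{cor}

Let $\Gamma^*$ have weights $\theta_{jj'}$. Then \eqref{eq equiv} holds as soon as $|\hat\theta_{jj'}-\theta_{jj'}|\leqslant|\theta_{jj'}|/2$ for all $j\ne j'$. Suppose that each row of $\Theta$ has at most $s$ nonzero entries and that $n/(s^2\log p)$ is large. Under their incoherence and norm conditions, \citet{ravikumar} show that with high probability the Glasso has no false edge and has entrywise error $O(\sqrt{\log p/n})$. \citet[Theorem~3]{ren} obtain this entrywise error for another estimator under bounded eigenvalues, without incoherence, and thresholding it removes the false edges. In both cases \eqref{eq equiv} follows if the nonzero $|\theta_{jj'}|$ exceed a large multiple of $\sqrt{\log p/n}$.

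\section{Computations and Examples}
\subsection{Computations}
As in \citet{li2008} and \citet{yang}, data augmentation turns \eqref{eq fit} into a Lasso. Its design and response are
\[ \begin{pmatrix}X\Pi\\ \sqrt{n\lam_2}\,\Gamma^{1/2}\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}y\\0\end{pmatrix}. \]
After Step 1, FSLS needs one eigendecomposition and at most $(p+1)(1+\log_2p)\leqslant p^2$ Lasso fits.

\subsection{Some Examples}
The examples are analytical; we report no simulations. Write $\psi_0=\sigma^2q\log(ep/q)/n$ for the optimal rate without a graph.

\begin{description}
\item Example 1 (Groups). Suppose that the weights are positive, every connected component has $g$ vertices, and $\beta$ is constant on components. For large $t$ the diagonal of $\Pi_t$ equals $1/g$. The squared error is $O(\sigma^2\log p/n+\psi_0/g)$.

\item Example 2 (Lattices). On the torus $(\mathbb Z/N\mathbb Z)^r$ with unit weights and $p=N^r$, the eigenvalues are $\sum_{i=1}^r4\sin^2(\pi l_i/N)$, $0\leqslant l_i<N$. The diagonal of $\Pi_t$ is constant. Counting eigenvalues shows that it has order $\max\{(1+t)^{-r/2},1/p\}$ for fixed $r$. Hence
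\[ d(t)\asymp\max\{\log p,\ (1+t)^{-r/2}q\log(ep/q)\}, \]
so Assumption~\ref{as 3} holds, and
\[ \psi_\Gamma(q,R)\asymp\frac{\sigma^2\log p}n+\min\Big\{\psi_0,\ \psi_0^{2/(r+2)}R^{2r/(r+2)}\Big\}. \]
Under the hypotheses of Theorems~\ref{thm 2} and~\ref{thm 3}, this is the minimax rate and FSLS attains it.

\item Example 3 (More active predictors than observations). Let $\Sigma=(0.8^{|j-j'|})$, the second design of \citet{yang}, with its true Laplacian. The graph is a path. Its eigenvectors, listed in the proof of Proposition~\ref{prop 1}, show that $d(t)$ has the order given in Example 2 for $r=1$. Let $\beta_j=(-1)^j\sigma q^{-1/2}f(j/q)$, where $f$ is a fixed nonzero Lipschitz function on $\mR$ supported in $[0,1]$. For large $q$, $\|\beta\|_2\asymp\sigma$ and $\beta^\t\Gamma\beta=O(\sigma^2/q^2)$. If $\log p=o(n)$, the squared error is $O(\sigma^2(\log p/n)^{2/3})$ uniformly in $q$. For $q>n$, the restricted eigenvalue condition behind \eqref{eq old} cannot hold.
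\end{description}

\section{Conclusions and Discussion}
A Laplacian penalty can improve the rate of sparse regression once the design is filtered with the same Laplacian. The attainable improvement is described by the diagonal of the spectral projectors, through the rate \eqref{eq psi}.

\citet{yang} leave non-Gaussian errors open. The proof of Theorem~\ref{thm 2} uses only that the two error vectors are independent of the predictors and have norm at most $2\sigma\sqrt n$. It therefore extends to any such errors, at the cost of the probability that this norm bound fails.

Some questions remain. We do not know whether $\log(eq)$ is the true worst-case gap on graphs without doubling. Our constants are not optimized, and the optimality statements assume bounded eigenvalues of $\Sigma$. The results concern estimation; we have not tried to improve the selection theorem of \citet{yang}.

\appendix
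\section*{Appendix}

\noindent\textbf{Heat kernel.} For every Laplacian $\Gamma$ and $t\geqslant0$,
\begin{equation}\label{eq heat}
\max_j\sum_{j'}|(e^{-t\Gamma})_{jj'}|\leqslant1,\qquad\Pi_t\preceq e^2e^{-2t\Gamma}.
\end{equation}
Indeed, $\Gamma_{jj}=\sum_{j'\neq j}|\Gamma_{jj'}|$, so the absolute row sums of $I-t\Gamma/N$ equal one for large $N$, and $e^{-t\Gamma}=\lim_N(I-t\Gamma/N)^N$. The second claim follows by comparing eigenvalues. We also note that iterating Assumption~\ref{as 3} gives
\begin{equation}\label{eq doubling}
d(t/x)\leqslant A\,x^{\log_2A}\,d(t)\qquad(x\geqslant1).
\end{equation}

We begin with two lemmas for the upper bounds. The use of isoperimetry in the first follows \citet{bellec}.

\begin{lem}\label{lem noise}
Let $\xi\sim\mN_p(0,V)$ and $D=D_q(V)$. Then
\[ E\sup_{h\in\mC,\ \|h\|_2=1}|\xi^\t h|\leqslant(20+\sqrt2)\sqrt D. \]
Moreover, for $x>0$, with probability at least $1-e^{-x^2/2}$,
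\[ \xi^\t h\leqslant2\sqrt D\Big(\frac{\|h\|_1}{\sqrt q}+\|h\|_2\Big)+x\sqrt{h^\t Vh}\qquad\text{for all }h . \]
\end{lem}

\begin{proof}
Order the coordinates so that $v_j=V_{jj}$ is nonincreasing. Put $\tau=2\sqrt{D/q}$ and $\zeta^2=\sum_j(|\xi_j|-\tau)_+^2$. Then
\begin{equation}\label{eq split}
|\xi^\t h|\leqslant\tau\|h\|_1+\zeta\|h\|_2 .
\end{equation}
The definition of $D$ gives $\sum_{j\leqslant q}v_j\leqslant D$, and $v_j\log(ej/q)\leqslant D/q$ for $j>q$. Since $E(|\xi_j|-\tau)_+^2\leqslant v_je^{-\tau^2/(2v_j)}$,
\[ E\zeta^2\leqslant D+\frac Dq\sum_{j>q}\Big(\frac q{ej}\Big)^2\leqslant2D . \]
With \eqref{eq split}, this proves the first claim.

Write $\xi=V^{1/2}g$ with $g$ standard normal. By Markov's inequality, $\zeta\leqslant2\sqrt D$ on a set of $g$ of measure at least $1/2$. By Gaussian isoperimetry, $g$ lies within distance $x$ of this set with probability at least $1-e^{-x^2/2}$. Moving $g$ by at most $x$ changes $\xi^\t h$ by at most $x\sqrt{h^\t Vh}$, which proves the second claim.
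\end{proof}

\begin{lem}\label{lem basic}
Let $\Pi$ and $B$ be as in Theorem~\ref{thm 1}, and put $W=\Pi X^\t\e/n$ and $a=\lam_1\sqrt q$. Suppose that Assumption~\ref{as 1} holds, that $B\leqslant a$, and that
\begin{equation}\label{eq event}
W^\t h\leqslant\frac{\lam_1}2\|h\|_1+a\|h\|_2+a\sqrt{Q(h)}\qquad\text{for all }h .
\end{equation}
Then every solution $\hat b$ of \eqref{eq fit} satisfies $\|\hat b-\beta\|_2\leqslant10a/\kappa$.
\end{lem}

\begin{proof}
Put $h=\hat b-\beta$. Since $y=X\Pi\beta+X\beta_\perp+\e$, first-order optimality gives
\[ Q(h)\leqslant W^\t h+\big(\beta_\perp^\t C\Pi h-\lam_2\beta_\perp^\t\Gamma h\big)-\lam_2\beta^\t\Pi\Gamma h+\lam_1(\|\beta\|_1-\|\hat b\|_1). \]
By the Cauchy--Schwarz inequality, the second term is at most $B\sqrt{Q(h)}$ and the third is at most $B\|h\|_2$. By sparsity, the last is at most $2a\|h\|_2-\lam_1\|h\|_1$. Hence
\[ Q(h)+\frac{\lam_1}2\|h\|_1\leqslant4a\|h\|_2+2a\sqrt{Q(h)}\leqslant4a\|h\|_2+\frac{Q(h)}2+2a^2 . \]
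If $\|h\|_2\leqslant2a$, we are done. Otherwise $Q(h)+\lam_1\|h\|_1\leqslant10a\|h\|_2$. Then $h\in\mC$, and Assumption~\ref{as 1} gives $\kappa\|h\|_2^2\leqslant10a\|h\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm 1}]
We have $\sqrt nW/\sigma\sim\mN_p(0,\Pi C\Pi)$. Lemma~\ref{lem noise} with $x=\sqrt{2\log p}$ gives \eqref{eq event} with probability at least $1-1/p$, because $D_q\geqslant\log p$ and $h^\t\Pi C\Pi h\leqslant Q(h)$. Apply Lemma~\ref{lem basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm 2}]
Let $t\in\mathcal T$ attain $\psi=\psi_\Gamma(q,R)$. Put $\lam_2=t$, $\Pi=\Pi_t$, $d=d(t)$ and $V=\Pi\Sigma\Pi$. Then $\log p\leqslant d\leqslant cn$. Also $V\preceq M\Pi$, so $D_q(V)\leqslant Md$. For small $c$,
\[ 8\sigma/p\leqslant\sqrt{64M\psi/q}\leqslant\sigma, \]
where the left inequality uses $\psi\geqslant\sigma^2/n$ and $n,q\leqslant p$. So the grid contains a $\lam_1$ with $64M\psi\leqslant q\lam_1^2\leqslant256M\psi$. We verify the hypotheses of Lemma~\ref{lem basic} for this pair.

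\emph{Bias.} With probability at least $1-e^{-n/2}$, $\beta_\perp^\t C\beta_\perp\leqslant4M\|\beta_\perp\|_2^2$. By \eqref{eq high} and $t^2\Gamma^2\Pi\preceq t\Gamma\Pi$, it follows that
\[ B^2\leqslant5Mt\,\beta^\t\Gamma\beta\leqslant5M\psi\leqslant q\lam_1^2 . \]

\emph{Noise.} With probability at least $1-e^{-n/2}$, $\|\e\|_2\leqslant2\sigma\sqrt n$. Given $\e$, $W\sim\mN_p(0,\|\e\|_2^2V/n^2)$. Apply Lemma~\ref{lem noise} with $x=2\sqrt{\log p}$, and use $h^\t Vh\leqslant M\|h\|_2^2$. Outside a further event of probability $p^{-2}$,
\[ W^\t h\leqslant4\sigma\sqrt{\frac{Md}n}\Big(\frac{\|h\|_1}{\sqrt q}+2\|h\|_2\Big)\qquad\text{for all }h. \]
This implies \eqref{eq event}, since $\lam_1\sqrt q\geqslant8\sigma\sqrt{Md/n}$.

\emph{Curvature.} Let $h\in\mC$ be a unit vector. If $\|\Pi h\|_2^2<1/2$, then $Q(h)\geqslant1/2$ by \eqref{eq high}. For the remaining $h$ we have $\|\Sigma^{1/2}\Pi h\|_2^2\geqslant1/(2M)$. Let $U$ be the set of the corresponding vectors $\Sigma^{1/2}\Pi h/\|\Sigma^{1/2}\Pi h\|_2$. By Lemma~\ref{lem noise}, its Gaussian width satisfies
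\[ w(U)=E\sup_{u\in U}g^\t u\leqslant\sqrt{2M}\,(20+\sqrt2)\sqrt{Md}\leqslant31M\sqrt d . \]
The inequality of \citet{gordon} states that, for a closed subset $U$ of the unit sphere and an $n\times p$ standard Gaussian matrix $G$,
\[ \min_{u\in U}\|Gu\|_2\geqslant\sqrt{n-1}-w(U)-x \]
with probability at least $1-e^{-x^2/2}$. Take $G=X\Sigma^{-1/2}$ and $x=2\sqrt{\log p}$. For small $c$ the right side is at least $\sqrt n/2$. So Assumption~\ref{as 1} holds with $\kappa=1/(8M)$, outside an event of probability $p^{-2}$.

By Lemma~\ref{lem basic}, one of the candidates, say $b^*$, satisfies $\|b^*-\beta\|_2^2\leqslant K'\psi$, where $K'$ depends only on $M$.

\emph{Tuning.} Condition on the candidates, of which there are at most $p^2$. For a candidate $b$, put $e_b=\|X'(b-\beta)\|_2/\sqrt n$ and $f_b=\|\Sigma^{1/2}(b-\beta)\|_2$. Let $\e'=y'-X'\beta$. By chi-square tail bounds, and by Gaussian tail bounds given $\e'$, the following hold for all candidates outside an event of probability $e^{-n/2}+p^2(2e^{-n/8}+2p^{-8})$:
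\[ \|\e'\|_2\leqslant2\sigma\sqrt n,\qquad \frac{f_b}2\leqslant e_b\leqslant2f_b,\qquad|\e'^{\t}X'(b-\beta)|\leqslant4\sqrt{\log p}\,\|\e'\|_2f_b . \]
Put $\eta=16\sigma\sqrt{\log p/n}$. The definition of $\hat\beta$ gives $e_{\hat\beta}^2-2\eta e_{\hat\beta}\leqslant e_{b^*}^2+2\eta e_{b^*}$, and hence $e_{\hat\beta}\leqslant e_{b^*}+2\eta$. Since $\eta^2\leqslant256\psi$, Assumption~\ref{as 2} yields $\|\hat\beta-\beta\|_2^2\leqslant K\psi$. As $n\geqslant\log p/c$ and $p\geqslant16$, the failure probabilities sum to at most $1/p$ for small $c$.
\end{proof}

The lower bound rests on the next lemma, which constructs many sparse and smooth vectors on an arbitrary graph. Truncating a heat kernel to obtain one such vector is a known device in spectral graph theory; see \citet{arora}. Here we need an exponentially large separated family.

\begin{lem}\label{lem packing}
Let $\Gamma$ be a Laplacian, $t>0$, and $J$ a set of $m\geqslant q$ vertices. Put
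\[ \phi(s)=\frac1m\sum_{j\in J}(e^{-s\Gamma})_{jj},\qquad k=\lfloor10^{-4}q\,\phi(2t)\rfloor,\qquad L=\log\frac{\phi(t)}{\phi(2t)} . \]
If $k\geqslant1$, there are $N\geqslant\frac12(em/q)^{k/40}$ vectors $b_1,\ldots,b_N$ such that
\[ \|b_i\|_0\leqslant q,\quad\|b_i\|_2^2\leqslant2k,\quad b_i^\t\Gamma b_i\leqslant\frac{8kL}t,\quad\|b_i-b_{i'}\|_2^2\geqslant\frac k4\quad(i\neq i'). \]
\end{lem}

\begin{proof}
Let $H=e^{-t\Gamma}$, with columns $H_j$. Put $\nu_j=\|H_j\|_2^2>0$ and $u_j=H_j/\sqrt{\nu_j}$. The average of $\nu_j$ over $J$ is $\bar\nu=\phi(2t)$. Let $\mu$ be the distribution on $J$ with $\mu(j)=\nu_j/(m\bar\nu)$. Draw $j_1,\ldots,j_k$ from $\mu$ and uniform signs $s_1,\ldots,s_k$, all independently, and set
\[ v=\sum_{i=1}^ks_iu_{j_i},\qquad\delta=\frac k{m\bar\nu}\leqslant10^{-4}\frac qm . \]

\emph{Good outcomes.} For independent $j,j'\sim\mu$, \eqref{eq heat} and $2\sqrt{\nu_j\nu_{j'}}\leqslant\nu_j+\nu_{j'}$ give
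\[ E|u_j^\t u_{j'}|=\frac1{(m\bar\nu)^2}\sum_{j,j'\in J}\sqrt{\nu_j\nu_{j'}}\,|(H^2)_{jj'}|\leqslant\frac1{m\bar\nu}. \]
Again by \eqref{eq heat}, $E\|u_j\|_1\leqslant\sum_{j\in J}\sqrt{\nu_j}/(m\bar\nu)\leqslant\bar\nu^{-1/2}$. The function $\phi$ is a mixture of exponentials, so it is log-convex, and
\[ E\,u_j^\t\Gamma u_j=-\frac{\phi'(2t)}{\phi(2t)}\leqslant\frac Lt . \]
The random signs then give $E\,v^\t\Gamma v\leqslant kL/t$. Call an outcome good if
\begin{align*}
\sum_{i\ne i'}|u_{j_i}^\t u_{j_{i'}}|&\leqslant8k\delta, & \sum_{j\in J}\mu(j)|u_j^\t v|&\leqslant8\delta,\\
\|v\|_1&\leqslant0.08\sqrt{kq}, & v^\t\Gamma v&\leqslant8kL/t .
\end{align*}
Each right side is at least eight times the mean of the left side. By Markov's inequality, an outcome is good with probability at least $1/2$. For a good outcome, $|\,\|v\|_2^2-k\,|\leqslant8k\delta$. Also, for $T\subseteq\{1,\ldots,k\}$, the partial sum $v_T=\sum_{i\in T}s_iu_{j_i}$ satisfies $\|v_T\|_2^2\leqslant|T|+8k\delta$.

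\emph{Separation.} Fix the vector $v'$ of a good outcome, and let $T=\{i:|u_{j_i}^\t v'|>1/4\}$. Then $|T|$ is binomial with mean at most $32k\delta$. Suppose that $v$ is good and $\|v-v'\|_2^2<k/2$. Then
\[ \frac k2\leqslant k(1-8\delta)-\frac k4\leqslant v^\t v'\leqslant\frac k4+\|v_T\|_2\|v'\|_2 . \]
Since $\|v'\|_2^2\leqslant5k/4$, we get $\|v_T\|_2^2\geqslant k/20$, and so $|T|\geqslant k/40$. By Chernoff's bound this has probability at most
\[ (1280\,e\,\delta)^{k/40}\leqslant\Big(\frac q{em}\Big)^{k/40}. \]
Take a maximal family of good outcomes whose vectors have pairwise squared distances at least $k/2$. Every good outcome is at squared distance less than $k/2$ from some member. Hence the family has at least $\frac12(em/q)^{k/40}$ members.

\emph{Sparsity.} For each member $v$, let $b$ be its coordinatewise soft thresholding at level $\tau=\|v\|_1/q$. Then $\|b\|_0\leqslant q$, $\|b\|_2^2\leqslant\|v\|_2^2\leqslant2k$, and
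\[ \|v-b\|_2^2=\sum_j\min(|v_j|,\tau)^2\leqslant\|v\|_1^2/q\leqslant0.08^2k . \]
The pairwise distances remain at least $(2^{-1/2}-0.16)\sqrt k\geqslant\sqrt k/2$. Soft thresholding is odd and $1$-Lipschitz, so it increases no term of the Laplacian form. Thus $b^\t\Gamma b\leqslant v^\t\Gamma v\leqslant8kL/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm 3}]
Write $\psi$, $\mF$ and $\mM$ for the quantities in the statement. Let $P_b$ be the law of the data when $\beta=b$. With $2n$ responses,
\[ \mathrm{KL}(P_b,P_0)=n\,b^\t\Sigma b/\sigma^2\leqslant Mn\|b\|_2^2/\sigma^2 . \]
Suppose that some points of $\mF$ have pairwise squared distances at least $\Delta$, and that every test among them has maximal error probability above $1/p$. Then $\mM\geqslant\Delta/4$, by considering the test that selects the point nearest to an estimator. We use two standard testing bounds \citep[Chapter~2]{tsybakov}.

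The class $\mF$ is star-shaped about $0$, so it contains a $b$ with $\|b\|_2^2=\sigma^2\log p/(4Mn)$. Any test between $0$ and $b$ has maximal error at least $\frac14e^{-\mathrm{KL}(P_b,P_0)}\geqslant\frac14p^{-1/4}>1/p$. Thus
\begin{equation}\label{eq two}
\mM\geqslant\frac{\sigma^2\log p}{16Mn}.
\end{equation}

Put $t=\psi/(2R^2)$. By \eqref{eq psi}, $\sigma^2d(t)/n\geqslant\psi/2$. Let $K_0$ be a large absolute constant. If $d(t)\leqslant K_0\log p$, then \eqref{eq two} proves both claims. Otherwise there is a set $J$ of size $m\geqslant q$ with
\[ d(t)=q\bar\pi\log(em/q),\qquad\bar\pi=\frac1m\sum_{j\in J}(\Pi_t)_{jj},\qquad q\bar\pi\geqslant K_0/2 . \]
Apply Lemma~\ref{lem packing} to $J$. By \eqref{eq heat}, $\phi(2t)\geqslant e^{-2}\bar\pi$, so $k\geqslant200$ if $K_0$ is large enough. Then $N\geqslant16$ and
\[ \log N\geqslant\frac k{80}\log\frac{em}q\geqslant c_0\,d(t) \]
for an absolute constant $c_0>0$. Set
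\[ \rho=\min\Big\{\frac{tR^2}{8(1+L)},\ \frac{\sigma^2\log N}{8Mn}\Big\}\geqslant\min\Big\{\frac1{16(1+L)},\ \frac{c_0}{16M}\Big\}\psi . \]
The vectors $\sqrt{\rho/k}\,b_i$ belong to $\mF$ and have pairwise squared distances at least $\rho/4$. Their laws have divergence at most $\frac14\log N$ from $P_0$. By Fano's inequality, every test among them has maximal error at least $1-\frac14-\log2/\log N\geqslant\frac12$. Hence $\mM\geqslant\rho/16$.

It remains to bound $L$. We have $\phi(t)\leqslant1$, and $k\geqslant1$ gives $\phi(2t)\geqslant1/q$. So $L\leqslant\log q$, which proves the first claim.

For the second, note that $e^{-t\Gamma}=\int_0^\infty e^{-x}\Pi_{t/x}\,dx$. By \eqref{eq doubling} and the monotonicity of $d$,
\[ q\,\phi(t)\log\frac{em}q\leqslant\int_0^\infty e^{-x}d(t/x)\,dx\leqslant K_A\,d(t), \]
where $K_A$ depends only on $A$. Therefore $\phi(t)\leqslant K_A\bar\pi\leqslant e^2K_A\,\phi(2t)$, and $L\leqslant2+\log K_A$.
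\end{proof}

The last lemma transfers the effective dimension to an estimated graph. It adapts the differential inequality of \citet{nash}.

\begin{lem}\label{lem stable}
Let $\Gamma\succeq\Gamma^*/2$ be Laplacians with effective dimensions $d$ and $d^*$. If $d^*$ satisfies Assumption~\ref{as 3}, then $d(t)\leqslant e^2A\alpha^\alpha d^*(t)$ for all $t\geqslant0$, where $\alpha=1+\log_2A$.
\end{lem}

\begin{proof}
The case $t=0$ is clear. Fix $J$ with $m=|J|\geqslant q$, and put $\omega=(q/m)\log(em/q)$. Let $H=e^{-t\Gamma}$ and $u(t)=\omega\sum_{j\in J}\|H_j\|_2^2$. Write $\Pi^*_s$ for the projectors of $\Gamma^*$. By \eqref{eq high},
\[ \|H_j\|_2^2\leqslant\|\Pi_s^*H_j\|_2^2+2sH_j^\t\Gamma H_j . \]
By \eqref{eq heat}, the triangle inequality and the Cauchy--Schwarz inequality, $\|\Pi^*_sH_j\|_2^2\leqslant\sum_l|H_{lj}|(\Pi_s^*)_{ll}$. The weights $\sum_{j\in J}|H_{lj}|$ lie in $[0,1]$, and their sum over $l$ is at most $m$. So $\sum_{j\in J}\|\Pi_s^*H_j\|_2^2$ is at most the sum of the $m$ largest diagonal entries of $\Pi_s^*$. Since $u'(t)=-2\omega\sum_{j\in J}H_j^\t\Gamma H_j$, we obtain
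\[ u(t)+su'(t)\leqslant d^*(s)\qquad(s,t>0). \]
Taking $s=t/\alpha$ gives $(t^\alpha u(t))'\leqslant\alpha t^{\alpha-1}d^*(t/\alpha)$. Integrating and using \eqref{eq doubling},
\[ u(t)\leqslant\int_0^1\alpha x^{\alpha-1}d^*(xt/\alpha)\,dx\leqslant A\alpha^\alpha d^*(t). \]
By \eqref{eq heat}, $\omega\sum_{j\in J}(\Pi_t)_{jj}\leqslant e^2u(t)$. Maximize over $J$, and recall that $d^*(t)\geqslant\log p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor 1}]
By \eqref{eq equiv},
\[ \tfrac12\mF_{\Gamma^*}(q,R)\subseteq\mF_\Gamma(q,R/\sqrt2)\subseteq\mF_{\Gamma^*}(q,R)\subseteq\mF_\Gamma(q,\sqrt2R). \]
The first inclusion shows that Theorem~\ref{thm 3} applies to $\mF_\Gamma(q,R/\sqrt2)$. With the second, it gives
\[ \psi_\Gamma(q,\sqrt2R)\leqslant4\psi_\Gamma(q,R/\sqrt2)\leqslant K'\log(eq)\,\mM_{\Gamma^*}(q,R). \]
In the doubling case, Lemma~\ref{lem stable} and Theorem~\ref{thm 3} give instead
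\[ \psi_\Gamma(q,\sqrt2R)\leqslant e^2A\alpha^\alpha\psi_{\Gamma^*}(q,R)\leqslant K'\mM_{\Gamma^*}(q,R). \]
In both cases, Theorem~\ref{thm 2} applied to $\mF_\Gamma(q,\sqrt2R)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop 1}]
The eigenvalues of $\Sigma$ lie in $[1/3,3]$ and its row sums are at most $3$. On each block, $\Theta$ is tridiagonal with off-diagonal entries $-2/3$, so the Laplacian form is $\frac23\sum_j(b_j+b_{j+1})^2$. For $0\leqslant l<q$, its eigenvalues and eigenvectors are
\[ \gamma_l=\frac83\sin^2\frac{\pi l}{2q},\qquad\Big((-1)^j\cos\frac{\pi l(j-1/2)}q\Big)_{j\leqslant q}. \]
Thus $\|\Gamma\|_{\rm op}\leqslant3$. The signal \eqref{eq signal} satisfies $\Gamma\beta=\gamma_1\beta$, $\|\beta\|_2^2\asymp\sigma^2q\log p/n$ and $\beta^\t\Gamma\beta\asymp\sigma^2\log p/(nq)$.

\emph{Upper bound.} The normalized eigenvectors have squared entries at most $2/q$, and $\gamma_l\geqslant(l/q)^2$. Hence $(\Pi_t)_{jj}\leqslant2/q+2/\sqrt t$. Take $t=q^{4/3}$ in \eqref{eq psi}, with $R^2=\beta^\t\Gamma\beta$, and apply Theorem~\ref{thm 2}.

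\emph{Lower bound.} Fix a tuning pair and put $\mu_i=n\lam_i$, $S=\{1,\ldots,q\}$ and
\[ F(b)=\tfrac12\|y-Xb\|_2^2+\mu_1\|b\|_1+\tfrac{\mu_2}2b^\t\Gamma b . \]
Let $b^0$ minimize $F$ subject to $b_S=0$. The residual $z=y-Xb^0$ is unique and is a function of $(y,X_{S^c})$. We use three events, each of probability tending to one.

First, $\|y\|_2\leqslant2\sigma\sqrt n$, because $\sigma_y^2:=\mathrm{Var}(y_i)=\sigma^2+\beta^\t\Sigma\beta=(1+o(1))\sigma^2$.

Second, given $(y,X_{S^c})$, a column $X_j$ with $j\in S$ is Gaussian with mean $(\Sigma\beta)_j\,y/\sigma_y^2$ and covariance at most $I$. On the first event, the mean has norm at most $\frac18\sqrt{\log p}$. So, outside a further event of probability $2qp^{-1/128}$,
\begin{equation}\label{eq inside}
\max_{j\in S}|X_j^\t z|\leqslant\tfrac14\sqrt{\log p}\,\|z\|_2 .
\end{equation}
Since $q=p^{o(1)}$, a union bound gives \eqref{eq inside} for all pairs in the set.

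Third, take one column from each of the other blocks. These are $p^{1-o(1)}$ independent standard normal vectors in $\mR^n$. For a unit vector $u$, the halfspace $\{x:x^\t u\geqslant\frac12\sqrt{\log p}\}$ has probability $p^{-1/8+o(1)}$. Halfspaces have VC dimension $n+1=p^{o(1)}$. By the Vapnik--Chervonenkis inequality, their empirical frequencies are uniformly within $p^{-1/2+o(1)}$ of their probabilities, with probability tending to one. Therefore
\begin{equation}\label{eq outside}
\#\big\{j\notin S:X_j^\t u\geqslant\tfrac12\sqrt{\log p}\big\}\geqslant p^{3/4}\qquad\text{for every unit vector }u .
\end{equation}

Suppose that $\mu_1>\frac14\sqrt{\log p}\,\|z\|_2$. Since $\Gamma$ is block diagonal, $(\Gamma b^0)_S=0$. Convexity and the optimality of $b^0$ give, for all $b$,
\[ F(b)\geqslant F(b^0)+\sum_{j\in S}(\mu_1-|X_j^\t z|)|b_j| . \]
By \eqref{eq inside}, every minimizer $\tilde\beta$ vanishes on $S$. So $\|\tilde\beta-\beta\|_2\geqslant\|\beta\|_2$.

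Suppose instead that $\mu_1\leqslant\frac14\sqrt{\log p}\,\|z\|_2$. Then $z\neq0$. The optimality conditions for $b^0$ give $|X_j^\t z-\mu_2(\Gamma b^0)_j|\leqslant\mu_1$ for $j\notin S$. By \eqref{eq outside}, for large $p$,
\[ p^{3/4}\|z\|_2^2\leqslant\mu_2^2\|\Gamma b^0\|_2^2\leqslant3\mu_2^2\,(b^0)^\t\Gamma b^0\leqslant6\mu_2F(b^0). \]
In particular, $\mu_2>0$. The same conditions give $\mu_1\|b^0\|_1+\mu_2(b^0)^\t\Gamma b^0=z^\t(y-z)$, so $F(b^0)\leqslant\|z\|_2\|y\|_2$. Since $F(\tilde\beta)\leqslant F(b^0)$,
\[ \tilde\beta^\t\Gamma\tilde\beta\leqslant\frac{2F(b^0)}{\mu_2}\leqslant\frac{12F(b^0)^2}{p^{3/4}\|z\|_2^2}\leqslant\frac{48\sigma^2n}{p^{3/4}}=o(\beta^\t\Gamma\beta). \]
By the Cauchy--Schwarz inequality, $\tilde\beta^\t\beta=\tilde\beta^\t\Gamma\beta/\gamma_1=o(\|\beta\|_2^2)$. Consequently
\[ \|\tilde\beta-\beta\|_2\geqslant\frac{(\beta-\tilde\beta)^\t\beta}{\|\beta\|_2}=(1-o(1))\|\beta\|_2, \]
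uniformly over the tuning pairs.
\end{proof}

\end{document}
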